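# Finite sample bounds for risk averse stochastic programs with nonnegative convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of a law invariant convex risk measure of a nonnegative, lower semicontinuous convex loss over a closed convex subset of $\mathbb R^n$, and its sample average approximation (SAA) from $N\ge n$ iid scenarios. We impose no compactness, Lipschitz or moment condition. With probability at least $1-\delta$, the SAA optimal value is at least the optimal value of a discounted version of the true problem, in which a loss level exceeded with probability $u$ receives the weight $[1-\sqrt{r/u}]_+$. Here $r$ is an absolute constant times $(n\log(eN/n)+\log(1/\delta))/N$. The factor $\log(eN/n)$ can be dropped for risk measures that are quasiconcave under mixtures, and the order $n/N$ cannot be improved for any risk measure. A randomized correction of the SAA solution attains the bound up to any prescribed tolerance. For risk measures that are Lipschitz on $L_p$, a pointwise $q$-th moment condition with $0<1/p-1/q\ne1/2$ then gives the worst case optimal rate $(n/N)^{\min\{1/2,\,1/p-1/q\}}$. We also prove consistency of the SAA optimal value on unbounded feasible sets, when the risk measure is real valued on $L_p$ and the loss belongs to $L_p$ at every point of $\mathbb R^n$.

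**Key Words:** law invariant convex risk measures, stochastic programming, sample average approximation, sample complexity, Helly's theorem.

**Mathematics Subject Classification:** Primary: 90C15, 62G05. Secondary: 91G70, 60E15, 52A35.

## 1 Introduction

Decisions under uncertainty are usually computed from finitely many scenarios. One then wants to know how many scenarios are needed, and which features of the model determine that number. The standard estimates involve the size of the feasible set and the regularity of the loss as a function of the decision. We show that for nonnegative convex losses it is enough to know the number of variables and the tails of the losses.

Consider the problem

$$\vartheta^*:=\inf_{x\in\mathcal X}\{g(x):=\rho(G_x)\},\qquad G_x:=G(x,\xi), \tag{1.1}$$

where $\xi$ is a random vector with values in $\Xi$ and $n\ge1$ is the dimension of $x$. The following conditions are in force throughout.

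**(C1)** The set $\mathcal X\subset\mathbb R^n$ is nonempty, closed and convex.

**(C2)** The function $G:\mathbb R^n\times\Xi\to[0,+\infty]$ is random lower semicontinuous and convex in $x$.

**(C3)** The functional $\rho$ is a law invariant convex risk measure on $L_\infty$ of a standard atomless probability space, with $\rho(0)=0$. That is, $\rho$ is monotone and convex, $\rho(Z+a)=\rho(Z)+a$ for constants $a$, and $\rho(Z)$ is determined by the distribution of $Z$.

The value $+\infty$ accommodates random constraints and recourse problems that may be infeasible. Losses bounded below by a constant are reduced to (C2) by a translation.

Write $S_Z(t):=P(Z>t)$. We use the Kusuoka representation [15], in its form for convex risk measures ([9, Chapter 4], [13]). For bounded $Z\ge0$,

$$\rho(Z)=\sup_{\phi\in\Phi}\Big\{\int_0^\infty\phi(S_Z(t))\,dt-\alpha(\phi)\Big\}. \tag{1.2}$$

Each $\phi\in\Phi$ is concave and nondecreasing on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$. The penalties $\alpha(\phi)$ are finite and have infimum zero. We define $\rho(Z)$ by (1.2) for every $Z$ with values in $[0,\infty]$. Then $\rho(Z)\ge\mathbb E Z$ and $\rho(Z)=\lim_{t\to\infty}\rho(\min\{Z,t\})$. A real valued convex risk measure on $L_p$, $p\in[1,\infty)$, is continuous [21, Chapter 6], so it agrees with this extension. A single integral $\rho_\phi(Z):=\int_0^\infty\phi(S_Z(t))\,dt$ is called a *spectral* risk measure.

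We call $\rho$ *mixture quasiconcave* if, for every $v$, the boundedly supported distributions with risk greater than $v$ form a convex set. Spectral risk measures, including the expectation and the Average Value-at-Risk, have this property. So do optimized certainty equivalents, shortfall risk measures and the entropic risk measure.

Let $\xi_1,\dots,\xi_N$ be iid copies of $\xi$, and let $\hat g_N(x)$ be the risk of the empirical distribution of $G(x,\xi_1),\dots,G(x,\xi_N)$. The SAA problem is

$$\hat\vartheta_N:=\inf_{x\in\mathcal X}\hat g_N(x). \tag{1.3}$$

For real valued risk measures on $L_p$, Shapiro [20] proved that $\hat g_N(x)\to g(x)$ with probability one (w.p.1). He deduced that $\hat\vartheta_N\to\vartheta^*$ for compact $\mathcal X$, also for nonconvex losses, and left unbounded feasible sets to case by case arguments. The pointwise result has since been extended to Orlicz spaces [14, 10].

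Known finite sample bounds require more. In the risk neutral case they use a bounded feasible set with a Lipschitz or Hölder condition [21, 17, 6], bounds on the stochastic subgradients [11, 16], or local curvature [2]. Bartl and Tangpi [3] give rates for sample estimates of law invariant risk measures and for associated hedging problems. Under convexity alone there is no distribution free uniform convergence to appeal to. Feldman [8] showed that it fails already for bounded convex losses on a disc.

Since $\hat\vartheta_N\le\hat g_N(x)$ for every fixed $x$, overestimation of $\vartheta^*$ is a question about a single random variable. The effect of optimizing is underestimation. To measure it we introduce, for $r>0$, the *discounted risk*

$$\rho^{[r]}(Z):=\sup_{\phi\in\Phi}\Big\{\int_0^\infty\phi(S_Z(t))\Big[1-\sqrt{r/S_Z(t)}\Big]_+dt-\alpha(\phi)\Big\}, \tag{1.4}$$

and put

$$g_r(x):=\rho^{[r]}(G_x),\qquad \vartheta_r:=\inf_{x\in\mathcal X}g_r(x).$$

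The discount $\sqrt{r/u}$ is roughly the relative error in estimating a probability $u$ from $1/r$ observations. A change of variables gives $\rho^{[r]}(Z)=\rho(h(Z))$, where $h(z)=\int_0^z[1-\sqrt{r/S_Z(t)}]_+dt$, so (1.4) does not depend on the representation chosen in (1.2). The functional $\rho^{[r]}$ is nonnegative and monotone, and it increases to $\rho$ as $r\downarrow0$.

Our main result, Theorem 3.1, states that under (C1)–(C3) alone, for $N\ge n$,

$$P(\hat\vartheta_N\ge\vartheta_r)\ge1-\delta,\qquad r=c\,\frac{n\log(eN/n)+\log(1/\delta)}{N}, \tag{1.5}$$

where $c$ is an absolute constant. The factor $\log(eN/n)$ is absent if $\rho$ is mixture quasiconcave. The theorem also constructs a decision that attains the bound up to any prescribed tolerance. In this sense, optimizing over $n$ variables with $N$ scenarios is as reliable as evaluating one decision with about $N/n$ scenarios.

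The proof splits the sample into $O(n)$ blocks and applies Helly's theorem to the sublevel sets of the block risks. For this, many blocks must have risk no larger than that of the whole sample. Discarding the worst scenarios of each block would achieve it, but would make the block risks nonconvex in $x$. In Section 2 we achieve it instead by slightly biasing the random allocation of scenarios to blocks. Section 3 proves (1.5). Section 4 derives rates under moment conditions, and consistency without compactness.

Measurability of the optimal values and minimizers below follows from the calculus of random lower semicontinuous functions [19, Chapter 14]. The absolute constants we obtain are large, and we have not tried to optimize them.

## 2 Subsample estimates of convex risk measures

Fix positive integers $k$ and $m$. For $z\in[0,\infty]^N$, let $\rho(z)$ be the risk of the empirical distribution of $z$. For $B\subset\{1,\dots,N\}$ with $|B|\le k$, let $\rho_B(z)$ be the risk of the distribution with mass $1/k$ at each $z_i$, $i\in B$, and the remaining mass at zero. The function $\rho_B$ is convex, nondecreasing and lower semicontinuous.

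An *allocation* is an $m$-tuple $(B_1,\dots,B_m)$ of disjoint subsets of $\{1,\dots,N\}$, called blocks. Under the distribution $\Pi^\theta$, the indices are allocated independently. Each goes to any given block with probability $\theta$, and to no block with probability $1-m\theta$.

**Theorem 2.1** *Let $k\ge300$ and $N\ge2mk$. Put $\kappa:=1$ if $\rho$ is mixture quasiconcave, and $\kappa:=\log(k+1)$ otherwise. There are distributions $\Pi$ and $\Pi_z$, $z\in[0,\infty)^N$, on allocations such that $\Pi_z\le e^{41\kappa m}\,\Pi$ and, w.p.1 under $\Pi_z$, at least $m/512$ of the blocks $B$ satisfy both*

$$k-32\sqrt{\kappa k}\le|B|\le k \tag{2.1}$$

*and $\rho_B(z)\le\rho(z)$.*

**Proof.** *General risk measures.* Let $\theta:=k/N$ and $\Pi:=\Pi^\theta$, so that $m\theta\le1/2$. Relabel the indices so that $z_1\ge\dots\ge z_N$. We allocate them in this order. Let $Y_j(t)$ be $1+\theta t$ minus the number of indices among $1,\dots,t$ placed in $B_j$, and put

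$$e_j(t):=\min\{1,2/Y_j(t)\}.$$

Index $t+1$ goes to $B_j$ with probability $\theta(1-e_j(t))$, and to no block with the remaining probability. Denote the resulting distribution by $Q$.

A block receives an index only when $Y_j>2$, so $Y_j(t)\ge1$ for all $t$. Thus every block contains at most $kt/N$ of the first $t$ indices. In particular $|B_j|\le k$. Every set $\{i:z_i>u\}$ is an initial segment, so

$$k^{-1}|\{i\in B_j:z_i>u\}|\le N^{-1}|\{i:z_i>u\}|,\qquad u\ge0.$$

By (1.2), $\rho_{B_j}(z)\le\rho(z)$ for all $j$.

Next we show that, conditionally on the first $t$ steps,

$$\mathbb E_Q\big[\log Y_j(t+1)-\log Y_j(t)\big]\ge\theta e_j(t)^2/4. \tag{2.2}$$

Write $Y=Y_j(t)$. If $Y\le2$, the increment is $\log(1+\theta/Y)\ge\theta/4$. If $Y>2$, then $D:=Y_j(t+1)-Y$ satisfies $D/Y\ge-1/2$, $\mathbb E_QD=2\theta/Y$ and $\mathbb E_QD^2\le\theta$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, the left side of (2.2) is at least $\theta/Y^2=\theta e_j(t)^2/4$.

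Summing (2.2) and using $Y_j(0)=1$ and $Y_j(N)\le k+1$, we obtain

$$\mathbb E_Q\sum_{t=0}^{N-1}\theta e_j(t)^2\le4\kappa. \tag{2.3}$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_Q(k-|B_j|)=\mathbb E_Q\sum_{t=0}^{N-1}\theta e_j(t)\le2\sqrt{\kappa k}.$$

Hence $\sum_j(k-|B_j|)\le4m\sqrt{\kappa k}$ with $Q$-probability at least $1/2$. On that event at least half of the blocks satisfy (2.1).

The $\chi^2$-divergence of step $t+1$ of $Q$ from the corresponding step of $\Pi$ is

$$\theta\sum_je_j(t)^2+\frac{\theta^2\big(\sum_je_j(t)\big)^2}{1-m\theta}\le2\theta\sum_je_j(t)^2.$$

Let $\Lambda:=\log(dQ/d\Pi)$. Relative entropy is at most the $\chi^2$-divergence, so the chain rule and (2.3) give $\mathbb E_Q\Lambda\le8\kappa m$. Also $\mathbb E_Q[-\Lambda]_+\le\mathbb E_Qe^{-\Lambda}\le1$. By Markov's inequality, $Q(\Lambda>40\kappa m)\le1/4$.

Define $\Pi_z$ as $Q$ conditioned on the event that $\Lambda\le40\kappa m$ and at least half of the blocks satisfy (2.1). This event has probability at least $1/4$, so $\Pi_z\le4e^{40\kappa m}\Pi\le e^{41\kappa m}\Pi$.

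*Mixture quasiconcave risk measures.* Let $\theta:=(k-16\sqrt k)/N\in[1/N,1/2]$ and $\Pi:=\Pi^\theta$. We first show that, for any block $B$ and any $\psi\in\mathbb R_+^N$,

$$\Pi\Big(\sum_{i\in B}\psi_i\le\theta\sum_{i=1}^N\psi_i\Big)\ge\frac1{128}. \tag{2.4}$$

Assume $\psi_1\ge\dots\ge\psi_N$, and let $\nu:=\lceil1/\theta\rceil$. With probability $(1-\theta)^\nu\ge1/8$, the block contains none of the first $\nu$ indices. In that case they contribute at most $-\psi_\nu$ to $\sum_i\psi_i(\mathbf 1_{\{i\in B\}}-\theta)$.

The contribution $X$ of the other indices is independent of this event and has mean zero. Let $V$ be its variance. If $V\le\psi_\nu^2$, Cantelli's inequality gives $P(X\le\psi_\nu)\ge1/2$. Otherwise $\mathbb EX^4\le3V^2+\psi_\nu^2V\le4V^2$, and Hölder's inequality gives

$$\mathbb E|X|\ge V^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt V/2. \tag{2.5}$$

Then $\sqrt V/4\le\mathbb E[-X]_+\le\sqrt{V\,P(X<0)}$, so $P(X<0)\ge1/16$. This proves (2.4).

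For $w\in\mathbb R_+^N$ with $\sum_iw_i\le1$, let $R(w)$ be the risk of the distribution with masses $w_i$ at $z_i$ and the remaining mass at zero. Let $\bar w:=(1/N,\dots,1/N)$. By mixture quasiconcavity, $U:=\{w:R(w)>R(\bar w)\}$ is convex. Since $R$ is nondecreasing, $\bar w\notin U+\mathbb R^N_+$. By separation there is a nonzero $\psi\ge0$ with $\langle\psi,w\rangle\ge\langle\psi,\bar w\rangle$ for all $w\in U$.

Suppose that $|B|\le k$ and that the event in (2.4) occurs for this $\psi$. Because $\theta<k/N$, the vector $w=\mathbf 1_B/k$ satisfies $\langle\psi,w\rangle<\langle\psi,\bar w\rangle$. Hence $w\notin U$, which means that $\rho_B(z)\le\rho(z)$.

By Chebyshev's inequality, (2.1) fails with probability at most $1/256$. So each block has both required properties with probability at least $1/256$. Consequently, with probability at least $1/512$, at least $m/512$ blocks have them. Let $\Pi_z$ be $\Pi$ conditioned on this event. Then $\Pi_z\le512\,\Pi$. ∎

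Inequality (2.4) is of the type introduced by Feige [7], and its proof uses the fourth moment method (cf. [12]). The drift in the first part imitates that of a random walk conditioned to stay positive. In both cases $\Pi_z$ depends measurably on $z$ and can be simulated with a bounded expected number of trials.

We also need a bound for a block chosen independently of the data.

**Lemma 2.1** *Let $Z_1,\dots,Z_N$ be iid copies of a random variable $Z$ with values in $[0,\infty]$. Let $B$ be a fixed set with $k-\tau\sqrt k\le|B|\le k$, where $0\le\tau\le\sqrt{kr}$. Then*

$$P\big(\rho_B(Z_1,\dots,Z_N)<\rho^{[r]}(Z)\big)\le2\exp\big(-(\sqrt{kr}-\tau)^2/2\big).$$

**Proof.** It suffices to prove this bound for $P(\rho_B\le v)$, where $0\le v<\rho^{[r]}(Z)$. Write $S=S_Z$. There are $\phi\in\Phi$ and $T\in(0,\infty)$ such that $S>r$ on $[0,T)$ and

$$\int_0^T\phi(S(t))\big(1-\sqrt{r/S(t)}\big)dt-\alpha(\phi)>v. \tag{2.6}$$

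For $t<T$ put

$$S_B(t):=k^{-1}|\{i\in B:Z_i>t\}|,\qquad W_t:=\frac{|B|S(t)-kS_B(t)}{\sqrt{kS(t)}}.$$

The variable $kS_B(t)$ is binomial. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get $\mathbb Ee^{\lambda W_t}\le e^{\lambda^2/2}$ for $\lambda\ge0$. Therefore $\mathbb Ee^{\lambda[W_t]_+}\le2e^{\lambda^2/2}$. By concavity of $\phi$,

$$\phi(S_B(t))\ge\phi(S(t))\min\Big\{1,\frac{S_B(t)}{S(t)}\Big\}\ge\phi(S(t))\Big(1-\frac{\tau+[W_t]_+}{\sqrt{kS(t)}}\Big).$$

Let $\mu$ be the probability measure on $[0,T)$ with density proportional to $\phi(S)/\sqrt S$, and take $\lambda:=\sqrt{kr}-\tau$. By (1.2) and (2.6), the event $\rho_B\le v$ implies $\int[W_t]_+d\mu(t)\ge\lambda$. By the inequalities of Markov and Jensen, this has probability at most $e^{-\lambda^2}\cdot2e^{\lambda^2/2}$. ∎

## 3 Finite sample bounds for risk averse stochastic programs

Fix a tolerance $\eta>0$. Given lower semicontinuous convex functions $f_1,\dots,f_m:\mathbb R^n\to[0,\infty]$ and a nonempty $A\subset\{1,\dots,m\}$, define

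$$v(A):=\inf_{x\in\mathcal X}\max_{j\in A}f_j(x).$$

If $v(A)<\infty$, let $y(A)$ be the point of least Euclidean norm in the nonempty closed convex set

$$\{x\in\mathcal X:\ f_j(x)\le v(A)+\eta\ \text{ for all } j\in A\}.$$

Both $v(A)$ and $y(A)$ are found by solving convex programs.

**Lemma 3.1** *Let $f_1,\dots,f_m$ be independent random lower semicontinuous functions of this kind. Let $\ell$ be a Borel function and $\beta\in[0,1]$, and suppose that $P(f_j(x)<\ell(x))\le\beta$ for all $j$ and all $x\in\mathcal X$. Let $s\ge2n+1$. Then, with probability at least $1-3^m\beta^{s-2n-1}$, every $A$ with $|A|\ge s$ and $v(A)<\infty$ satisfies*

$$\ell(y(A))\le v(A)+\eta.$$

**Proof.** Suppose $v(A)<\infty$. The convex sets $\{x\in\mathcal X:f_j(x)<v(A)\}$, $j\in A$, have no common point. By Helly's theorem, the same holds for a subfamily of at most $n+1$ of them.

Likewise, the sets $\{x\in\mathcal X:f_j(x)\le v(A)+\eta\}$, $j\in A$, together with the ball $\{x:\|x\|<\|y(A)\|\}$, have no common point. Again a subfamily of at most $n+1$ has no common point. It includes the ball, since all the other sets contain $y(A)$.

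Let $J\subset A$ consist of the indices occurring in these two subfamilies. Then $|J|\le2n+1$, $v(J)=v(A)$ and $y(J)=y(A)$.

If the conclusion fails for $A$, then $f_j(y(J))<\ell(y(J))$ for all $j\in A\setminus J$. For a fixed pair $J\subset A$, condition on the functions $f_j$, $j\in J$. The event then has probability at most $\beta^{s-2n-1}$. There are at most $3^m$ such pairs. ∎

This is the support constraint argument of the scenario approach [4, 5]. We apply it to the risks of blocks of scenarios.

**Theorem 3.1** *There is an absolute constant $c$ with the following property. Suppose that* (C1)–(C3) *hold, $N\ge n$ and $\delta\in(0,1)$. Put*

$$r:=c\,\frac{Kn+\log(1/\delta)}N,$$

*where $K:=1$ if $\rho$ is mixture quasiconcave, and $K:=\log(eN/n)$ otherwise.*

(i) *With probability at least $1-\delta$ we have $\hat\vartheta_N\ge\vartheta_r$.*

(ii) *For every $\eta>0$ there is a randomized procedure, which does not use the distribution of $\xi$, that turns any measurable decision $\hat x=\hat x(\xi_1,\dots,\xi_N)\in\mathcal X$ into a decision $\tilde x\in\mathcal X$ satisfying*

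$$P\big(g_r(\tilde x)\le\hat g_N(\hat x)+\eta\big)\ge1-\delta. \tag{3.1}$$

**Proof.** We take $c=2^{33}$ and begin with (ii). If $r\ge1$, then $g_r\equiv0$ and there is nothing to prove. Assume $r<1$, so that $N\ge cn$. Let

$$m:=1024(2n+1),\qquad k:=\lfloor N/(2m)\rfloor,$$

and let $\kappa$ be as in Theorem 2.1. Then

$$m\le3072n,\qquad mk\ge N/4,\qquad k\ge300,\qquad 1\le\kappa\le K,\qquad kr\ge64^2\kappa. \tag{3.2}$$

Given the sample and an allocation, define

$$f_j(x):=\rho_{B_j}\big(G(x,\xi_1),\dots,G(x,\xi_N)\big)$$

if $B_j$ satisfies (2.1), and $f_j\equiv+\infty$ otherwise. These functions are convex and lower semicontinuous.

The procedure is as follows. If $\hat g_N(\hat x)=\infty$, return $\tilde x:=\hat x$. Otherwise $z:=(G(\hat x,\xi_i))_{i\le N}$ has finite coordinates. Draw an allocation from $\Pi_z$ and return

$$\tilde x:=y(A),\qquad A:=\{j:f_j(\hat x)\le\hat g_N(\hat x)\}.$$

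By Theorem 2.1, $|A|\ge s:=m/512=2(2n+1)$. Clearly $v(A)\le\hat g_N(\hat x)$. So the inequality in (3.1) can fail only on the event $\mathcal E$ that some $A$ with $|A|\ge s$ and $v(A)<\infty$ has $g_r(y(A))>v(A)+\eta$. This event is determined by the sample and the allocation, and does not involve $\hat x$.

Suppose first that the allocation is drawn from $\Pi$, independently of the sample. Conditionally on the allocation, the $f_j$ are independent. Lemma 2.1 with $\tau=32\sqrt\kappa$, together with (3.2), gives

$$P\big(f_j(x)<g_r(x)\big)\le2e^{-kr/8},\qquad x\in\mathcal X.$$

The function $g_r$ is lower semicontinuous by Fatou's lemma, and hence Borel. By Lemma 3.1, $\mathcal E$ has probability at most $3^m(2e^{-kr/8})^{m/1024}$.

In the actual procedure, the conditional distribution of the allocation given the sample is at most $e^{41\kappa m}\Pi$. Using (3.2), the probability of failure is therefore at most

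$$e^{41\kappa m}\,3^m\big(2e^{-kr/8}\big)^{m/1024}\le\exp\big(43\kappa m-2^{-15}Nr\big)\le\delta.$$

This proves (ii).

For (i), choose a measurable $\hat x$ with $\hat g_N(\hat x)\le\hat\vartheta_N+\eta$. By (ii), $P(\vartheta_r\le\hat\vartheta_N+2\eta)\ge1-\delta$. Now let $\eta\downarrow0$. ∎

If $g_r(\tilde x)$ is finite, then $G(\tilde x,\xi)=\infty$ with probability at most $r$ for a new scenario $\xi$. Thus Theorem 3.1 includes a feasibility guarantee of the kind given by the scenario approach [4]. For the Average Value-at-Risk, Ramponi and Campi [18] obtained distribution free bounds on the probability of exceeding a threshold. We are not aware of an earlier bound on the risk itself that holds for all law invariant convex risk measures under (C1)–(C2) alone.

Two examples show what cannot be improved in the theorem. Both apply to every $\rho$.

**Example 3.1** *The order $n/N$ is necessary.* Let $\mathcal X=\mathbb R^n$. With probability $n/N$, let $G(\cdot,\xi)$ be zero on a random affine hyperplane with independent standard Gaussian coefficients, and $+\infty$ elsewhere. Otherwise let $G(\cdot,\xi)\equiv0$.

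Every $x$ has $P(G_x=\infty)=n/N$, so $\vartheta_r=\infty$ for $r<n/N$. The number of sampled hyperplanes is binomial with median $n$, and any $n$ of them intersect w.p.1. Hence $P(\hat\vartheta_N=0)\ge1/2$.

**Example 3.2** *The correction of $\hat x$ is necessary* (this adapts the construction in [8]). Let $\mathcal X$ be the unit disc, and fix $M$ points on its boundary. Let $\xi$ be a uniformly random subset of these points. Let $G(\cdot,\xi)$ be zero on the convex hull of $\xi\cup\{0\}$, and $+\infty$ elsewhere.

With probability $1-(1-2^{-N})^M$, one of the $M$ points belongs to all sampled subsets. That point solves (1.3) with value zero, but its discounted risk is infinite for every $r<1/2$. Since $M$ is arbitrary, (3.1) does not hold in general with $\tilde x=\hat x$.

We do not know whether $K=1$ suffices in Theorem 3.1 for every $\rho$. Under the conditions of Theorem 4.1 below, the logarithm does not appear in the resulting rates.

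## 4 Rates of convergence and consistency without compactness

Consider the following condition.

**(C4)** The risk measure $\rho$ is Lipschitz on $L_p$ with constant $L$, where $p\in[1,\infty)$. For some $q\in(p,\infty]$ with $1/p-1/q\ne1/2$ and some $a,b\ge0$,

$$\|G_x\|_q\le a+b\,\mathbb EG_x<\infty,\qquad x\in\mathcal X.$$

Every real valued coherent risk measure on $L_p$ is Lipschitz. The moment condition concerns one decision at a time, and involves no increments or subgradients of $G$. The term with $b$ allows the losses to grow on an unbounded $\mathcal X$. For example, if $G_x$ is the absolute value of a Gaussian variable for every $x$ and $q<\infty$, then the condition holds with $a=0$ and $b$ depending only on $q$.

Put $\gamma:=\min\{1/2,\,1/p-1/q\}$.

**Theorem 4.1** *Suppose that* (C1)–(C4) *hold, $N\ge n$ and $\delta\in(0,1)$. There are constants $C$ and $C'$, depending only on $p$ and $q$, such that the following hold with*

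$$\varepsilon:=CL\Big(\frac{n+\log(1/\delta)}N\Big)^\gamma.$$

(i) *With probability at least $1-\delta$ we have $\hat\vartheta_N\ge\vartheta^*-\varepsilon(a+b\vartheta^*)$. Moreover,*

$$\mathbb E|\hat\vartheta_N-\vartheta^*|\le C'L(a+b\vartheta^*)(n/N)^\gamma.$$

(ii) *Suppose that $N\ge14(n+\log(1/\delta))$ and $b\varepsilon\le1$. For every $\eta>0$ there is a decision $\bar x$, computed from the sample without knowledge of $a$, $b$ or $q$, such that with probability at least $1-\delta$*

$$g(\bar x)\le\vartheta^*+\varepsilon(a+b\vartheta^*)+2\eta.$$

**Proof.** We begin with two estimates for a single random variable $Z\ge0$, writing $S=S_Z$. The first is

$$\Delta_r(Z):=\int_0^\infty S(t)^{1/p}\min\{1,\sqrt{r/S(t)}\}\,dt\le C_0\|Z\|_q\,r^\gamma, \tag{4.1}$$

where $C_0$ depends only on $p$ and $q$. We may assume $\|Z\|_q=1$ and $r\le1$. The integrand never exceeds $r^{\min\{1/2,1/p\}}$, which settles the case $q=\infty$.

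For $q<\infty$, use $S(t)\le\min\{1,t^{-q}\}$ and split the integral at $T=r^{-1/q}$. The part over $[T,\infty)$ is at most a constant times $r^{1/p-1/q}$. If $p\ge2$, the part over $[0,T]$ is at most $Tr^{1/p}$. If $p<2$, it is at most

$$\sqrt r\int_0^T\min\{1,t^{-q(1/p-1/2)}\}\,dt.$$

Since $q(1/p-1/2)\ne1$, this is at most a constant times $r^\gamma$. This proves (4.1).

Now let $\phi$ be any concave distortion such that $\rho_\phi-\alpha\le\rho$ for a finite $\alpha$. Applying this to large multiples of indicators shows that

$$\phi(u)\le Lu^{1/p},\qquad u\in[0,1]. \tag{4.2}$$

By concavity, $|\phi(u')-\phi(u)|\le\phi(u)|u'-u|/u$ for $u>0$. The empirical tail $\hat S$ of $k$ observations satisfies $\mathbb E|\hat S-S|\le\min\{2S,\sqrt{S/k}\}$. Together with (1.2), (4.1) and $\mathbb EG_x\le g(x)$, this gives the second estimate:

$$\mathbb E|\hat g_k(x)-g(x)|\le2L\Delta_{1/k}(G_x)\le2C_0Lk^{-\gamma}(a+bg(x)). \tag{4.3}$$

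*Proof of* (i). We reduce to a spectral risk measure. Realize $\xi$ on an atomless space. The convex set

$$\mathcal C:=\{Z\in L_p:Z\ge G_x\text{ for some }x\in\mathcal X\}$$

is disjoint from the open convex set $\{Z:\rho(Z)<\vartheta^*\}$. Let $\zeta\ne0$ be a separating element of the dual space, so that

$$\mathbb E[\zeta Z]\le\sigma:=\inf_{Z'\in\mathcal C}\mathbb E[\zeta Z']\qquad\text{whenever }\rho(Z)<\vartheta^*.$$

Since $\mathcal C$ is closed upwards, $\zeta\ge0$, and we normalize it so that $\mathbb E\zeta=1$. Put $\alpha:=\sigma-\vartheta^*$. Translation equivariance gives $\mathbb E[\zeta Z]\le\rho(Z)+\alpha$ for all $Z\in L_p$.

Let $\phi(u)$ be the integral over $[0,u]$ of the decreasing rearrangement of $\zeta$. For $Z\ge0$, the Hardy–Littlewood inequality shows that $\rho_\phi(Z)$ is the supremum of $\mathbb E[\zeta Z']$ over all $Z'$ distributed as $Z$. By law invariance,

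$$\rho_\phi-\alpha\le\rho,\qquad\text{and}\qquad\rho_\phi(G_x)-\alpha\ge\vartheta^*\quad\text{for all }x\in\mathcal X.$$

Let $\lambda:=b\varepsilon$. If $\lambda\ge1$, the first claim follows from $\hat\vartheta_N\ge0$. Otherwise put $\psi(u):=(1-\lambda)\phi(u)+\lambda u$. Since $\rho\ge\mathbb E$, we have $\rho_\psi-(1-\lambda)\alpha\le\rho$, and so $\psi$ satisfies (4.2).

The risk measure $\rho_\psi$ is mixture quasiconcave. Apply Theorem 3.1(i) to it, with $r=c(n+\log(1/\delta))/N$. For $C\ge C_0c^\gamma$ we find that, with probability at least $1-\delta$,

$$\begin{aligned}\hat\vartheta_N&\ge\inf_{x\in\mathcal X}\big\{\rho_\psi(G_x)-(1-\lambda)\alpha-L\Delta_r(G_x)\big\}\\&\ge\inf_{x\in\mathcal X}\big\{(1-\lambda)\vartheta^*+\lambda\,\mathbb EG_x-\varepsilon(a+b\,\mathbb EG_x)\big\}\\&=\vartheta^*-\varepsilon(a+b\vartheta^*).\end{aligned}$$

Integration over $\delta$ bounds $\mathbb E[\vartheta^*-\hat\vartheta_N]_+$. The term $\mathbb E[\hat\vartheta_N-\vartheta^*]_+$ is bounded by applying (4.3), with $k=N$, along a minimizing sequence for (1.1).

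*Proof of* (ii). Let $m:=\lceil12n+\log(2/\delta)\rceil\le N$, $k:=\lfloor N/m\rfloor$ and $s:=\lceil m/2\rceil$. Fix $m$ disjoint blocks of size $k$, and let $f_j(x)$ be the empirical risk of $x$ on block $j$. Choose $A$ minimizing $v(A)$ among all sets of size $s$, and put $\bar x:=y(A)$.

Let $\beta:=(3e)^{-4}$. If $C$ is large enough, (4.3) and Markov's inequality give

$$P\big(|f_j(x)-g(x)|>\tfrac14\varepsilon(a+bg(x))\big)\le\beta,\qquad x\in\mathcal X. \tag{4.4}$$

Since $s-2n-1\ge m/4$, Lemma 3.1 shows that, with probability at least $1-e^{-m}$,

$$g(\bar x)-\tfrac14\varepsilon(a+bg(\bar x))\le v(A)+\eta.$$

For a fixed $x$, the event in (4.4) occurs for at least half of the blocks with probability at most $2^m\beta^{m/2}\le e^{-m}$. Letting $g(x)\downarrow\vartheta^*$, we find that, with probability at least $1-e^{-m}$,

$$v(A)\le\vartheta^*+\tfrac14\varepsilon(a+b\vartheta^*).$$

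Both inequalities hold with probability at least $1-2e^{-m}\ge1-\delta$. They imply

$$(1-b\varepsilon/4)\big(g(\bar x)-\vartheta^*\big)\le\tfrac12\varepsilon(a+b\vartheta^*)+\eta,$$

and the claim follows from $b\varepsilon\le1$. ∎

The rule in (ii) is of median-of-means type, as is the procedure in [2]. It involves a search over subsets, and we make no claim about its computational cost. For the expectation of uniformly bounded losses, methods that need no Lipschitz constant were already known; see [8] and the references there. The question of which convex losses admit distribution free minimization of the expectation is studied in [1].

The dependence of Theorem 4.1 on $n$ and $N$ is optimal over the class of problems that it covers.

**Proposition 4.1** *Let $1\le p<q\le\infty$ and $N\ge n$. There are a spectral risk measure with Lipschitz constant at most $2$ on $L_p$, a problem satisfying* (C1)–(C2)*, and a family of distributions of $\xi$ with $\sup_{x\in\mathcal X}\|G_x\|_q\le1$, with the following properties. For one of the distributions, $\mathbb E[\vartheta^*-\hat\vartheta_N]\ge\frac14(n/N)^\gamma$. For every decision rule $\bar x$, one of the distributions gives $\mathbb Eg(\bar x)-\vartheta^*\ge\frac1{25}(n/N)^\gamma$.*

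**Proof.** Take $u=1$ if $\gamma=1/2$, and $u=n/N$ otherwise. In both cases

$$u^{1/p-1/q}\sqrt{n/(Nu)}=(n/N)^\gamma.$$

Let $\mathcal X=[0,1]^n$. With probability $1-u$ the loss vanishes identically. With probability $u$, draw $i$ uniformly from $\{1,\dots,n\}$ together with a bit $\chi$, and let $G(x,\xi)=u^{-1/q}|x_i-\chi|$.

Let $\rho=\rho_\phi$, where

$$\phi(w)=(1-u^{1/p})w+u^{1/p}\min\{w/u,1\}.$$

The Average Value-at-Risk with tail mass $u$ is $u^{-1/p}$-Lipschitz on $L_p$, so $\rho$ is $2$-Lipschitz. Put $\omega:=\phi'(0)\ge u^{1/p-1}$. Then $\rho(Z)\le\omega\,\mathbb EZ$ for $Z\ge0$, with equality for $Z=G_x$.

First let the bit be fair, so that $\vartheta^*=\omega u^{1-1/q}/2$. Let $N_{i\chi}$ count the observations of $(i,\chi)$. Then

$$\hat\vartheta_N\le\omega u^{-1/q}N^{-1}\sum_i\min\{N_{i0},N_{i1}\}.$$

The difference $N_{i1}-N_{i0}$ has mean zero, variance $V=Nu/n\ge1$, and fourth moment at most $4V^2$. By (2.5), $\mathbb E\min\{N_{i0},N_{i1}\}\le V/2-\sqrt V/4$. This gives the first claim.

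For the second we use Assouad's argument. For $\chi^*\in\{0,1\}^n$, let $P(\chi=\chi_i^*\mid i)=1/2+\tau$, where $\tau=1/(4\sqrt V)$. Then

$$g(x)-\vartheta^*=2\tau\omega u^{1-1/q}\,n^{-1}\sum_i|x_i-\chi_i^*|.$$

Changing one coordinate of $\chi^*$ changes the distribution of the sample by relative entropy at most $64V\tau^2/3=4/3$. By Pinsker's inequality, the total variation distance is at most $\sqrt{2/3}$. So, for every rule and every $i$, the average over $\chi^*$ of $\mathbb E|\bar x_i-\chi_i^*|$ is at least $(1-\sqrt{2/3})/2$. The second claim follows. ∎

Finally we return to the setting of [20]. For nonnegative convex losses, compactness of the feasible set can be dropped, and optimal solutions need not exist.

**Theorem 4.2** *Suppose that* (C1)–(C3) *hold, $\rho$ is a real valued law invariant convex risk measure on $L_p$ with $p\in[1,\infty)$, the function $G$ is real valued, and $G_x\in L_p$ for every $x\in\mathbb R^n$. Then $\vartheta_r\to\vartheta^*$ as $r\downarrow0$, and $\hat\vartheta_N\to\vartheta^*$ w.p.1.*

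**Proof.** Since $\vartheta_r\le\vartheta^*$, the first assertion follows from this claim: if $r_l\to0$, $x_l\in\mathcal X$ and $g_{r_l}(x_l)\le v<\infty$, then $\vartheta^*\le v$. We prove the claim by induction on the dimension.

Put $Z:=\liminf_lG(x_l,\xi)$. Then $\liminf_lP(G_{x_l}>t)\ge S_Z(t)$. Each $\phi\in\Phi$ is continuous on $(0,1]$, so Fatou's lemma in (1.4) gives $\rho(Z)\le v$. The same is true along any subsequence. If a subsequence of $x_l$ converges to some $x$, then $g(x)\le v$ and we are done. This also covers dimension zero.

Otherwise we may assume $\|x_l\|\to\infty$ and $x_l/\|x_l\|\to d$. Since $\mathbb EZ\le v$, the variable $Z$ is finite w.p.1. For $x\in\mathbb R^n$ and $t>0$,

$$\big(1-t/\|x_l\|\big)x+\big(t/\|x_l\|\big)x_l\to x+td.$$

It follows that $x+td\in\mathcal X$ whenever $x\in\mathcal X$. By convexity and continuity it also follows that, for almost every $\xi$, we have $G(x+td,\xi)\le G(x,\xi)$ for all $x$ and all $t>0$.

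Define $G'(x,\xi):=\inf_{t\in\mathbb R}G(x+td,\xi)$. This function is convex in $x$, constant along $d$, and satisfies $0\le G'\le G$. By dominated convergence and continuity of $\rho$,

$$\rho(G'_x)=\lim_{t\to\infty}g(x+td)\ge\vartheta^*,\qquad x\in\mathcal X.$$

Let $\mathcal X'$ be the closure of the projection of $\mathcal X$ onto $d^\perp$. The function $x\mapsto\rho(G'_x)$ is finite and convex, hence continuous, so it is at least $\vartheta^*$ on $\mathcal X'$. The projections $x_l'$ of $x_l$ satisfy $\rho^{[r_l]}(G'_{x_l'})\le v$. The induction hypothesis, applied to $G'$ and $\mathcal X'$, gives $\vartheta^*\le v$.

Now apply Theorem 3.1(i) with $\delta=N^{-2}$. The corresponding $r$ tends to zero, so the Borel–Cantelli lemma gives $\liminf_N\hat\vartheta_N\ge\vartheta^*$ w.p.1. By [20, Theorem 2.1], $\hat g_N(x)\to g(x)$ w.p.1 for each fixed $x$. Applying this along a minimizing sequence for (1.1) gives $\limsup_N\hat\vartheta_N\le\vartheta^*$ w.p.1. ∎

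## References

[1] F. Areces and J.C. Duchi, Distribution free M-estimation, arXiv:2505.22807, 2025.

[2] D. Bartl and S. Mendelson, On Monte-Carlo methods in convex stochastic optimization, *Annals of Applied Probability*, 32 (2022), 3146–3198.

[3] D. Bartl and L. Tangpi, Nonasymptotic convergence rates for the plug-in estimation of risk measures, *Mathematics of Operations Research*, 48 (2023), 2129–2155.

[4] G. Calafiore and M.C. Campi, Uncertain convex programs: randomized solutions and confidence levels, *Mathematical Programming*, 102 (2005), 25–46.

[5] M.C. Campi and S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality, *Journal of Optimization Theory and Applications*, 148 (2011), 257–280.

[6] D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, *Proceedings of Machine Learning Research*, 238 (2024).

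[7] U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, *SIAM Journal on Computing*, 35 (2006), 964–984.

[8] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, *Advances in Neural Information Processing Systems*, 29 (2016); full version arXiv:1608.04414.

[9] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, Third Edition, Walter de Gruyter, Berlin, 2011.

[10] N. Gao and F. Xanthos, A note on continuity and asymptotic consistency of measures of risk and variability, *ASTIN Bulletin*, 55 (2025), 168–177.

[11] V. Guigues, A. Juditsky and A. Nemirovski, Non-asymptotic confidence bounds for the optimal value of a stochastic program, *Optimization Methods and Software*, 32 (2017), 1033–1058.

[12] S. He, J. Zhang and S. Zhang, Bounding probability of small deviation: a fourth moment approach, *Mathematics of Operations Research*, 35 (2010), 208–232.

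[13] E. Jouini, W. Schachermayer and N. Touzi, Law invariant risk measures have the Fatou property, *Advances in Mathematical Economics*, 9 (2006), 49–71.

[14] V. Krätschmer, A. Schied and H. Zähle, Comparative and qualitative robustness for law-invariant risk measures, *Finance and Stochastics*, 18 (2014), 271–295.

[15] S. Kusuoka, On law invariant coherent risk measures, *Advances in Mathematical Economics*, 3 (2001), 83–95.

[16] H. Liu and J. Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, arXiv:2401.00664, 2024.

[17] R.I. Oliveira and P. Thompson, Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints, *Mathematical Programming*, 199 (2023), 1–48.

[18] F.A. Ramponi and M.C. Campi, Expected shortfall: heuristics and certificates, *European Journal of Operational Research*, 267 (2018), 1003–1013.

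[19] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, New York, 1998.

[20] A. Shapiro, Consistency of sample estimates of risk averse stochastic programs, *Journal of Applied Probability*, 50 (2013), 533–541.

[21] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.
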